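# Nearest Neighbor Rules over Incomplete Information: From Majority Votes to a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training set with missing values stands for exponentially many possible worlds. For the $K$-nearest neighbor majority vote, Karlaš et al. gave polynomial-time algorithms that check whether all worlds agree on a prediction (Q1) and count the worlds behind each prediction (Q2). We determine how far the counting result extends among *all* rules that predict from the ranked labels of the $K$ nearest neighbors, over any fixed label set. The answer depends on the rule's *swap sensitivity*: the largest number of places in one ranked list where exchanging two consecutive neighbors changes the prediction. If it is bounded, Q2 takes polynomial time. Otherwise Q2 is #W[1]-hard, even with one feature and at most four candidate values per example. For the standard rank weights we prove #P-hardness. This covers linear, harmonic and Samworth's statistically optimal weights, as well as decreasing geometric weights whenever they do not collapse to the 1-nearest neighbor rule. With three labels and Samworth's one-dimensional weights, even Q1 is coNP-complete.

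## 1 Introduction

Training data often arrives with missing cells, and each way of filling them in may produce a different model. Karlaš et al. [1] proposed to reason about all of these *possible worlds* at once, and showed that this is feasible for the $K$-nearest neighbor (KNN) classifier. They left other classifiers to future work. The closest candidates are other nearest neighbor classifiers, which may weight nearer neighbors more, break ties by proximity, or choose the neighborhood size adaptively. This paper asks: *For which ways of combining the neighbors' labels can we still reason efficiently about all possible worlds?*

Suppose that the six nearest neighbors have labels $+,-,+,-,-,+$ and weights $6,5,\dots,1$. The label $+$ wins by one point. It loses if we exchange the first two neighbors, and it also loses if we exchange the third and fourth. In an unweighted vote, only the exchange of the $K$-th and $(K+1)$-st neighbors can matter. We show that the number of such sensitive places decides the complexity of counting.

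***Certain Predictions (CP).*** A prediction is *certain* if it is the same in every possible world. The framework of [1] has two queries:

- **(Q1) Checking:** is a given label predicted in every world?
- **(Q2) Counting:** in how many worlds is it predicted?

Their SortScan (SS) algorithm answers Q2 by fixing one *boundary*, the $K$-th neighbor, and counting worlds by the label tally up to that boundary. Their MinMax (MM) algorithm answers Q1 for two labels by inspecting two extreme worlds. Their cleaning method, CPClean, is built on these queries.

***A Dichotomy for Counting.*** SS extends to any constant number of boundaries, and to linear combinations of the resulting counts. We prove that this extension captures every tractable rule. Any other family of rules can be used to count cliques.

***Applications to Weighted Classifiers.*** Under standard smoothness assumptions, decreasing rank weights give smaller asymptotic regret than the unweighted vote [2]. We show that the optimal weights make Q2 #P-hard in every dimension.

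**Summary of Contributions.**

- **(C1)** We classify all computable families of nearest neighbor rules as tractable or #W[1]-hard for Q2.
- **(C2)** For each individual rule, we determine the best exponent in the running time up to constant and logarithmic factors, assuming the Exponential Time Hypothesis (ETH).
- **(C3)** We prove #P-hardness of Q2 for the standard rank weights, and coNP-completeness of Q1 for one of them with three labels.

**Moving Forward.** Our counting bounds concern exact answers; the fraction of supporting worlds can always be estimated additively by sampling. We do not classify Q1, growing label sets, or rules that use the numerical distances. We also leave open whether three candidates per example suffice in the dichotomy. Two do not (Section 4.1).

**Paper Organization.** Section 2 states the dichotomy. Section 3 gives the algorithm and Section 4 the lower bounds, which Section 5 applies to weighted classifiers. Section 6 discusses related work and Section 7 concludes. The appendices contain the full proofs.

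## 2 Nearest Neighbor Rules

**Data Model.** Fix a label set $\mathcal Y$ of size $L\ge2$. An *incomplete dataset* $\mathcal D$ has $N$ rows. Row $i$ has a label $y_i$ and a finite nonempty set $\mathcal C_i$ of candidate feature vectors. A row with one candidate is *clean*. A *possible world* chooses one candidate from each row. We write $M=\max_i|\mathcal C_i|$ and $n=\sum_i|\mathcal C_i|$.

A test point $t$ orders the candidates from nearest to farthest. As in [1], there are no ties. Reading the labels of the chosen candidates in this order gives the *word* of a world.

**Definition 1 (Rule).** A *rule* is a function $g:\mathcal Y^K\to\mathcal Y$. It is applied to a longer word by reading the first $K$ letters. A *family* $G=(g_K)_{K\ge1}$ has one rule for each $K$.

The queries for $G$ take $\mathcal D$, $t$, a label $l$, and $K\le N$ as input. The value $Q2(\mathcal D,t,l)$ is the number of worlds whose word $g_K$ maps to $l$. Q1 asks whether this holds for all worlds.

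### 2.1 Two Measures of a Rule

Let $u^r$ be the word $u$ with letters $r$ and $r+1$ exchanged.

**Definition 2 (Swap Sensitivity).**
$$s(g)=\max_{u\in\mathcal Y^{K+1}}\big|\{r\in[K]: g(u^r)\ne g(u)\}\big|.$$

**Example 1.** The plurality vote with a fixed tie-breaking order has $s=1$. If ties go to the tied label that appears first, then $s\le2$. A rule that uses the tally of the first $K'$ neighbors to choose some $k\le K$, and then takes the plurality of the first $k$, also has $s\le2$.

The proofs use an algebraic counterpart of sensitivity. Let $f_l(u)=1$ if $g(u)=l$, and $f_l(u)=0$ otherwise. Extend $f_l$ linearly to formal sums of words of length at least $K$. Concatenation distributes over sums, and a *bracket* is the formal difference $[ab]=ab-ba$.

**Definition 3 (Swap Degree).** A *witness of order $m$* is a label $l$ together with an expression
$$W=u_0\,[a_1b_1]\,u_1\cdots[a_mb_m]\,u_m$$
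of total length at least $K$ such that $f_l(W)\ne0$. Here the $u_j$ are possibly empty words. The witness is *pure* if all its brackets are the same bracket $[ab]$. The *swap degree* $\delta(g)$ is the largest order of a witness.

Every bracket of a witness starts at a position at most $K$, since otherwise its two terms cancel.

**Lemma 1.** *Every rule satisfies $\delta\le s^2$ and $s\le4\delta^2$. If $\delta\ge m\binom L2$, the rule has a pure witness of order exactly $m$.*

### 2.2 The Dichotomy

**Theorem 1.** *Let $G$ be a computable family of rules.*

1. *If $\sup_K s(g_K)<\infty$, then Q1 and Q2 can be answered in polynomial time with polynomially many evaluations of $g_K$.*
2. *Otherwise Q2, parameterized by $K$, is #W[1]-hard under parameterized Turing reductions. This holds for one-dimensional data with $M\le4$.*

In the second case there is no algorithm with running time $F(K)\,n^{O(1)}$, for any computable $F$, unless FPT = #W[1].

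***Summary of Results.***

| Rules | Labels | Query | Complexity | Section |
|---|---|---|---|---|
| bounded sensitivity | fixed | Q1/Q2 | polynomial | 3 |
| unbounded sensitivity | fixed | Q2 | #W[1]-hard | 4.1 |
| one rule of degree $\delta$ | fixed | Q2 | $n^{2\delta+O(1)}$, and $n^{\Omega(\delta/\log\delta)}$ under ETH | 3, 4.1 |
| linear, harmonic or optimal weights | 2 | Q2 | #P-hard | 5.1 |
| optimal weights in dimension 1 | 3 | Q1 | coNP-complete | 5.2 |

## 3 Efficient Solutions for Bounded Sensitivity

**Key Idea.** As Example 1 shows, the sensitive positions can move from one word to another, so no fixed set of boundaries need suffice. Instead we expand the rule in a basis whose elements each have fixed boundaries.

**Building Block 1: The Descent Basis.** Order $\mathcal Y$ arbitrarily. For $u\in\mathcal Y^K$, let $\mathrm{Des}(u)=\{r<K:u_r>u_{r+1}\}$. For $v\in\mathcal Y^K$, set $\varphi_u(v)=1$ if the first $r$ letters of $u$ and of $v$ have the same label tally for every $r\in\mathrm{Des}(u)\cup\{K\}$. Otherwise set $\varphi_u(v)=0$.

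**Lemma 2.** *Each $f_l$ is an integer combination of the functions $\varphi_u$ with $|\mathrm{Des}(u)|\le2\delta(g)$.*

**Building Block 2: Several Boundaries.** The second ingredient is the counting step of SS, applied to $k$ boundaries.

**Lemma 3.** *The worlds with prescribed label tallies at $k$ prescribed ranks in $[K]$ can be counted with $O(k(K+1)^k n^{k+1})$ arithmetic operations.*

**(Complexity)** The algorithm computes the coefficients in Lemma 2 and applies Lemma 3 to each term.

**Theorem 2.** *Given a bound $\delta\ge\delta(g)$ and an oracle for $g$, Q2 can be answered in time $n^{O(L(\delta+1))}$. For a fixed rule, $O(n^{2\delta+2})$ arithmetic operations on $O(n)$-bit integers suffice.*

## 4 Lower Bounds for Unbounded Sensitivity

### 4.1 Hardness for Every Rule

A *constraint problem* on a graph $H$ has a variable with domain $[q]$ at each vertex and a binary relation on each edge. A solution is an assignment that satisfies all the relations.

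**Theorem 3.** *Let $H$ have $e\ge1$ edges, maximum degree at most three, and no isolated vertex. Suppose that $g$ has a pure witness of order $2e+1$. Then the number of solutions of any constraint problem on $H$ is a rational combination of $2^{O(e)}$ answers to Q2 for $g$. The datasets are one-dimensional, with $M\le4$ and $O(K+eq^2)$ rows. After preprocessing that depends only on $g$ and $H$, each dataset can be constructed in time nearly linear in its size.*

**Key Idea.** We know nothing about $g$ beyond the existence of a witness, so its other values must cancel. We replace each bracket but the last by a *zone* of $q$ slots. We then compare two datasets: one puts label $a$ before label $b$ inside every slot of the zone, and the other does the reverse. The difference retains only worlds in which an $a$ and a $b$ share a slot.

Worlds with additional rows in the zones push the last bracket to the right. They cancel if we start from a witness whose last bracket is as far right as possible. In the remaining worlds, different zones interact only because one row cannot be in two places. Inclusion–exclusion turns this restriction into the desired constraints.

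Theorem 3 implies the second part of Theorem 1. It also shows that the exponent in Theorem 2 is nearly optimal for every rule.

**Corollary 1.** *Assume ETH. There are constants $\varepsilon>0$ and $\delta_0$, depending only on $L$, such that no fixed rule of swap degree $\delta\ge\delta_0$ has an $O(n^{\varepsilon\delta/\log\delta})$-time algorithm for Q2, even when $M\le4$.*

***Discussion: The Number of Candidates.*** For $M\le2$, Q2 takes time $(2L)^Kn^{O(1)}$ for every rule, given its table. List the farthest candidate of each row, and let $p$ be the $K$-th nearest in this list. In every world the top $K$ lie at or before $p$. Exactly $K$ rows have all their candidates there, and we enumerate their choices. Every other row has at most one candidate there. A scan up to $p$ can therefore count the worlds, using as its state the word read so far, truncated to $K$ letters.

### 4.2 #P-Hardness from Explicit Witnesses

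When large witnesses are easy to find, a second reduction applies. It obtains the permanent of a matrix as the leading coefficient of a polynomial whose values are answers to Q2.

**Theorem 4.** *Suppose that, given $m$, one can find some $K$ and a pure witness of order $m$ for $g_K$ in time $m^{O(1)}$, using evaluations of the rules of $G$. Then Q2 for $G$ is #P-hard under polynomial-time Turing reductions.*

In this theorem and in Section 5, $M$ is not bounded.

## 5 Application: Weighted Nearest Neighbor Classifiers

A *weighted rule* gives weight $w_r$ to the $r$-th neighbor, where $w_1\ge\dots\ge w_K\ge0$, and predicts the label of largest total weight. For the labels $\pm1$, it predicts $+1$ exactly when the *score* $\sum_r w_ru_r$ is positive.

### 5.1 Counting

Samworth [2] showed that the asymptotically optimal nonnegative weights in dimension $d$ are
$$w_r=\frac1K\Big[1+\frac d2-\frac{d}{2K^{2/d}}\big(r^{1+2/d}-(r-1)^{1+2/d}\big)\Big].\tag{1}$$

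**Corollary 2.** *With two labels, Q2 is #P-hard for the linear weights $w_r=K+1-r$, and for the weights (1) with any fixed $d\ge1$.*

For geometric weights, which approximate the bagged nearest neighbor classifier [2, 9], and for power weights, we find the exact threshold.

**Corollary 3.** *Take two labels, and fix either $w_r=\rho^r$ with $0<\rho<1$, or $w_r=r^{-\alpha}$ with $\alpha>0$. If $w_1\ge\sum_{r=2}^\infty w_r$, then every $g_K$ is the 1-nearest neighbor rule. Otherwise Q2 is #P-hard.*

The hard cases are $\rho>1/2$ and $\alpha<\alpha^*$, where $\alpha^*\approx1.7286$ solves $\zeta(\alpha^*)=2$.

### 5.2 Checking

With two labels, MM applies to every weighted rule. Moving a positive row nearer, or a negative row farther, never lowers the score, so the two extreme worlds decide Q1. A third label changes the picture.

**Theorem 5.** *With three labels and the weights (1) for $d=1$, Q1 is coNP-complete on one-dimensional data, for any fixed tie-breaking order.*

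**Key Idea.** Only the rows of a third label $c$ are uncertain, and $c$ never wins. These rows shift the ranks of the clean $a$-rows and $b$-rows. Since the weights are quadratic in the rank, we can make the margin of $a$ over $b$ a quadratic function that detects exact covers.

## 6 Related Work

**Certain Predictions.** The data model and both queries are from [1], and Lemma 3 extends their boundary count. Fan and Koutris [10] keep the plurality vote and vary the integrity constraints, proving dichotomies over functional dependencies. We keep the simplest uncertainty model and vary the rule. We know of no earlier classification in this direction.

**Weights Attached to Points.** The checking algorithm of [10] remains polynomial when each tuple carries its own weight. Theorem 5 shows that weights attached to ranks behave differently. Zhang et al. [11] prove #P-hardness of Banzhaf values for KNN with weights on points. Their hardness needs large weights, as they also give a pseudo-polynomial algorithm. Corollary 2 already holds for the weights $K,K-1,\dots,1$.

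**Ranking Uncertain Data.** Li, Saha and Deshpande [12] compute rank distributions of individual tuples with generating functions like the one in our proof of Lemma 3. These give the expected score of a weighted rule, but not the distribution of its sign. The connection between permanents and order statistics is classical [13].

**Proof Techniques.** Lemma 1 rests on theorems of Huang [3] and of Nisan and Szegedy [4]. Dafni et al. [14] previously transferred the sensitivity theorem to permutations by restricting to cubes of disjoint transpositions. The existence of one basis adapted to all adjacent swaps is a classical phenomenon, related to Solomon's decomposition [15] and to the Koszul property of polynomial rings [16]; we include a direct proof. Converting distinctness into equality by inclusion–exclusion over partitions is standard in subgraph counting [17].

## 7 Conclusion

Among nearest neighbor rules, counting possible worlds is tractable exactly when swap sensitivity is bounded, unless FPT = #W[1]. Boundaries and label tallies, the two ingredients of SS, suffice for every tractable family. The standard rank-weighted classifiers lie beyond this limit.

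## Appendix A: Sensitivity and Degree

For $h:\{0,1\}^m\to\{0,1\}$, let $\deg h$ be the degree of its multilinear polynomial. Let $\mathrm{sens}(h)$ be the maximum, over all inputs, of the number of single-bit flips that change $h$. We use the inequalities $\deg h\le\mathrm{sens}(h)^2$ from [3] and $\mathrm{sens}(h)\le2(\deg h)^2$ from [4].

**Proof of Lemma 1.** Fix a label $l$, a word of length at least $K$, and $m$ disjoint pairs of adjacent positions. Let $h(\sigma)$ be the value of $f_l$ after exchanging the pairs $j$ with $\sigma_j=1$. Then $\mathrm{sens}(h)\le s$. Up to sign, the coefficient of $\prod_{j\in S}\sigma_j$ in $h$ is the value of $f_l$ on the expression that has brackets on the pairs in $S$. Hence $\deg h\le\delta$.

For the pairs of a witness of order $\delta$ we have $\deg h=\delta$, and so $\delta\le s^2$.

Next take a word $u$ with $s$ sensitive positions, and let $l=g(u)$. At least $s/2$ of these positions have the same parity, so their pairs are disjoint. The resulting $h$ satisfies $s/2\le\mathrm{sens}(h)\le2\delta^2$.

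Finally, each bracket in a witness has two distinct letters. If $\delta\ge m\binom L2$, then $m$ brackets of a largest witness use the same two letters $a,b$. Expand all the other brackets. Some resulting term has nonzero value. Since $[ba]=-[ab]$, it yields a pure witness of order $m$. ∎

## Appendix B: The Algorithm for Q2

**Proof of Lemma 2.** We have $\varphi_u(v)=1$ exactly when $v$ arises by permuting letters within the maximal weakly increasing runs of $u$. Every such $v$ is lexicographically at least $u$, and $\varphi_u(u)=1$. The matrix $(\varphi_u(v))$ is therefore unitriangular. So the $\varphi_u$ form a basis of the rational-valued functions on $\mathcal Y^K$, and $f_l=\sum_u\lambda_u\varphi_u$ with integer coefficients.

For $r<K$, let $V_r$ be the space of functions invariant under $v\mapsto v^r$. Its dimension is the number of orbits, which equals the number of words $u$ with $r\notin\mathrm{Des}(u)$. For each such $u$ we have $\varphi_u\in V_r$. Hence
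$$V_r=\mathrm{span}\{\varphi_u:r\notin\mathrm{Des}(u)\}.\tag{2}$$

Suppose that $|\mathrm{Des}(u)|\ge2\delta+1$. Choose $R\subseteq\mathrm{Des}(u)$ consisting of $\delta+1$ positions of equal parity. For $r\in R$, the operators $(P_rf)(v)=\frac12(f(v)+f(v^r))$ commute, and $P_r$ maps into $V_r$. There is no witness of order $\delta+1$, so
$$\prod_{r\in R}(1-P_r)\,f_l=0.$$
Expanding the product shows that $f_l\in\sum_{r\in R}V_r$. By (2), this space is spanned by basis elements other than $\varphi_u$. Thus $\lambda_u=0$. ∎

**Proof of Lemma 3.** Let the tallies be $\gamma_1,\dots,\gamma_k$, in order of rank, and put $\gamma_0=0$. Enumerate the candidates $p_1,\dots,p_k$ that occupy the prescribed ranks. They come from distinct rows and have increasing distances. They cut the remaining candidates into $k+1$ intervals. Let $\nu_{ij}$ be the number of candidates of row $i$ in interval $j$.

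A world choosing $p_1,\dots,p_k$ gives them the prescribed ranks and tallies exactly when each interval $j\le k$ contains
$$m_{jy}=\gamma_j[y]-\gamma_{j-1}[y]-\mathbb I[p_j\text{ has label }y]$$
chosen candidates of each label $y$. The number of such worlds is
$$\prod_{y\in\mathcal Y}\ [x_1^{m_{1y}}\cdots x_k^{m_{ky}}]\prod_i\Big(\nu_{i,k+1}+\sum_{j\le k}\nu_{ij}x_j\Big).$$
Here the square brackets extract a coefficient, and $i$ ranges over the rows of label $y$ that supply none of $p_1,\dots,p_k$. Multiply the factors one at a time, discarding exponents above $K$. This takes $O(k(K+1)^kn)$ operations for each of at most $n^k$ choices. ∎

**Proof of Theorem 2.** Let $U$ be the set of words with at most $2\delta$ descents. Each is a concatenation of $2\delta+1$ possibly empty sorted words. So $|U|\le(K+1)^{L(2\delta+1)}$, and $U$ can be enumerated through the tallies of these pieces. By Lemma 2 and triangularity,
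$$\lambda_v=f_l(v)-\sum_{u\in U,\ u<_{\rm lex}v}\lambda_u\varphi_u(v)\qquad(v\in U).$$
This computes all coefficients from $|U|$ evaluations of $g$, and shows that $|\lambda_v|\le2^{|U|}$.

The answer to Q2 is $\sum_{u\in U}\lambda_uN_u$, where $N_u\le2^n$ counts the worlds on which $\varphi_u=1$. Lemma 3 computes $N_u$ with $k\le2\delta+1$. Both bounds follow, since $K\le n$. ∎

Together with $\delta\le s^2$, this proves Theorem 1(1).

## Appendix C: The Lower Bounds for Q2

### C.1 Proof of Theorem 3

**Setup.** Let $k=2e$. Fix $l,a,b$ for which a pure witness of order $k+1$ exists, and write $f=f_l$. Among these witnesses, choose
$$W=u_0[ab]u_1\cdots[ab]u_k[ab]u_{k+1}$$
so that the last bracket starts at the largest possible position. This position is at most $K$. Lengthen or shorten $u_{k+1}$ to exactly $K$ letters, which does not change $\omega=f(W)\ne0$.

There are $k$ zones, and zone $j$ consists of the slots $(j,1),\dots,(j,q)$ in this order. A *layout* is a collection of rows labeled $a$ or $b$. Each row has one *far* candidate and some *near* candidates. Each near candidate is assigned to a slot, and a row has at most one in any zone. A world of the layout is *perfect* if, in every zone, exactly two candidates are chosen, one of each label, and they lie in the same slot.

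Given a layout and $\sigma\in\{0,1\}^{k+1}$, form a dataset $\mathcal D_\sigma$ whose candidates appear in the order
$$u_0,\ \text{zone }1,\ u_1,\ \dots,\ \text{zone }k,\ u_k,\ \text{final pair},\ u_{k+1},\ \text{far candidates}.$$
The words $u_j$ and the final pair are spelled by clean rows. The final pair is $ab$ if $\sigma_{k+1}=0$, and $ba$ otherwise. Within each slot of zone $j$, the $a$-candidates come first if $\sigma_j=0$, and the $b$-candidates come first otherwise. To realize this order, put the test point at $0$ and the candidates at $1,2,3,\dots$ on the line. Far candidates are never among the top $K$.

**Lemma C.1.** *For every layout,*
$$\sum_\sigma(-1)^{|\sigma|}\,Q2(\mathcal D_\sigma,0,l)=\omega\cdot\#\{\text{perfect worlds}\}.$$

*Proof.* The worlds of each $\mathcal D_\sigma$ correspond to the worlds of the layout. Fix one, and let $z_j^0$ and $z_j^1$ be the words it spells in zone $j$ when $\sigma_j=0$ and $\sigma_j=1$. Its contribution to the left side is
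$$f\big(u_0(z_1^0-z_1^1)u_1\cdots(z_k^0-z_k^1)u_k[ab]u_{k+1}\big).\tag{3}$$
There are three cases.

1. Some zone $j$ has no slot in which both labels are chosen. Then $z_j^0=z_j^1$, so (3) is zero.

2. Every zone has such a slot, and some zone has more than two chosen candidates. The words $z_j^0$ and $z_j^1$ are rearrangements of each other, so a sequence of adjacent swaps connects them. Thus $z_j^0-z_j^1$ is a signed sum of terms $x[ab]x'$ of length $|z_j^0|$. Substituting, (3) becomes a signed sum of values of $f$ on expressions with $k+1$ brackets $[ab]$. In each of them, the last bracket starts $\sum_j(|z_j^0|-2)>0$ positions later than in $W$. All these values are zero by the choice of $W$.

3. The world is perfect. Then $z_j^0-z_j^1=[ab]$ for every $j$, so (3) equals $\omega$. ∎

**Lemma C.2.** *The number of solutions of a constraint problem on $H$ is a rational combination of the numbers of perfect worlds of $2^{O(e)}$ layouts. The coefficients depend only on $H$. Each layout has $O(eq^2)$ rows, with at most three near candidates per row.*

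*Proof.* Identify the $k=2e$ zones with the incident vertex–edge pairs of $H$. Call each vertex and each edge a *node*. A node $\nu$ belongs to a set $Z_\nu$ of one, two or three zones. Give it a label and a table $T_\nu\subseteq[q]^{Z_\nu}$:

- a vertex has label $a$, and its table consists of the $q$ constant tuples;
- an edge has label $b$, and its table is its relation.

Every zone belongs to exactly one node of each label. Solutions correspond to vectors $v\in[q]^k$ with $v|_{Z_\nu}\in T_\nu$ for all $\nu$.

Choose a partition $P_\nu$ of each $Z_\nu$. For every $\tau\in T_\nu$ and every block $B\in P_\nu$, create a row with the label of $\nu$ and with near candidates in the slots $(j,\tau_j)$ for $j\in B$. This defines a layout.

A perfect world of this layout is specified by its occupied slots $v\in[q]^k$ and by a map $\psi:Z_\nu\to T_\nu$ for each node. The map names the tuple whose row is used in each zone, so $\psi(j)_j=v_j$. The only further requirement is that no row is used twice, which means that $\psi$ is injective on every block of $P_\nu$. Let $J_P(\psi)$ be the indicator of this last condition for a partition $P$. The number of perfect worlds is
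$$\sum_{v\in[q]^k}\ \prod_\nu\ \sum_{\psi:\ \psi(j)_j=v_j\ \forall j\in Z_\nu}J_{P_\nu}(\psi).\tag{4}$$

On domains of size one, two and three, the indicator that $\psi$ is constant equals, respectively,
$$J_1,\qquad J_{1|2}-J_{12},\qquad \tfrac12\big(2J_{1|2|3}-J_{12|3}-J_{13|2}-J_{23|1}+J_{123}\big).$$
To check the last identity, note that the expression in parentheses is $2$, $2-2$ or $2-3+1$ when $\psi$ takes one, two or three values.

Combine the counts (4) over all choices of partitions, using the products of these coefficients. Each inner sum then counts only constant maps, and so equals $\mathbb I[v|_{Z_\nu}\in T_\nu]$. The total is the number of solutions. There are at most $3e$ nodes, with at most five partitions each. ∎

Applying Lemma C.1 to each layout of Lemma C.2 proves Theorem 3. The preprocessing finds $W$ and $\omega$ by exhaustive search. ∎

### C.2 Proofs of Theorem 1(2) and Corollary 1

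**Proof of Theorem 1(2).** Counting $\kappa$-cliques is #W[1]-complete [5]. Given a graph on $[q]$ and $\kappa\ge3$, take variables $x_{ij}$ for distinct $i,j\in[\kappa]$. For each $i$, join the variables $x_{ij}$ by a path of equality constraints. Join $x_{ij}$ and $x_{ji}$ by the adjacency relation. The constraint graph has maximum degree at most three and $e=O(\kappa^2)$ edges. The number of solutions is $\kappa!$ times the number of $\kappa$-cliques.

Search $K=1,2,\dots$ until $g_K$ has a pure witness of order $2e+1$. Since the sensitivity is unbounded, Lemma 1 shows that the search ends. Both $K$ and the search time are computable functions of $\kappa$ alone. Theorem 3 now gives the required reduction. ∎

**Proof of Corollary 1.** We use Marx's theorem [6] in the form of [7, Theorem 1.1]. Under ETH there are $\varepsilon_0>0$ and graphs $H_h$, with $h$ vertices and maximum degree three, such that detecting a color-preserving copy of $H_h$ in a $q$-vertex graph colored by $V(H_h)$ has no $O(q^{\varepsilon_0h/\log h})$-time algorithm. After isolated vertices are handled separately, this is a constraint problem with domain $[q]$ and $e\le3h/2$ edges.

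Choose the largest $h$ with $(3h+1)\binom L2\le\delta$. By Lemma 1, Theorem 3 applies. It produces a constant number of datasets with $n=O(q^2)$. An $O(n^\beta)$-time algorithm for Q2, with $\beta\ge1$, thus solves the detection problem in time $O(q^{2\beta+1})$. Hence $2\beta+1>\varepsilon_0h/\log h$, which proves the claim for large $\delta$. ∎

### C.3 Proof of Theorem 4

Computing the permanent of an $m\times m$ zero–one matrix $A$ is #P-hard [8]. We may assume that $A$ has no zero row. A Q2 oracle evaluates the rules when given clean datasets. We can therefore find a pure witness $W=u_0[ab]u_1\cdots[ab]u_m$, with value $\omega=f_l(W)\ne0$.

Spell the words $u_j$ by clean rows, and replace the $j$-th bracket by slots $(j,1),\dots,(j,m)$. For $p\in\{0,\dots,m\}$, add the following rows to obtain a dataset $\mathcal D_p$.

- For each $j$, a $b$-row has one candidate in every slot $(j,i)$.
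- For each $i$, an $a$-row has $m$ candidates in every slot $(j,i)$ with $A_{ij}=1$. Of these, $p$ precede the slot's $b$-candidate and $m-p$ follow it.

Group the worlds by the slots that the rows choose. Say that $a$-row $i$ chooses $(\pi(i),i)$ and $b$-row $j$ chooses $(j,\pi'(j))$. The set of groups does not depend on $p$.

The formal sum of the words in a group factors over the slots. If $\pi'(\pi(i))\ne i$, then $a$-row $i$ is alone in its slot, which contributes $m\cdot a$. Otherwise the slot contributes
$$p\cdot ab+(m-p)\cdot ba=p\,[ab]+m\cdot ba.$$
No other factor depends on $p$. So the answer to Q2 on $\mathcal D_p$ is a polynomial in $p$ of degree at most $m$.

A group contributes to the coefficient of $p^m$ only if $\pi'\circ\pi$ is the identity. In that case $\pi$ is a permutation with $A_{i\pi(i)}=1$ for all $i$, we have $\pi'=\pi^{-1}$, and the contribution is $f_l(W)$. The coefficient is therefore $\omega\,\mathrm{per}(A)$. We recover it by interpolation from $m+1$ oracle calls. The same computation for the identity matrix gives $\omega$. ∎

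## Appendix D: Weighted Rules

### D.1 Counting

**Lemma D.1.** *Let $g$ be a weighted rule with labels $\pm1$. Let $u\in\{\pm1\}^K$, $a=g(u)$ and $b=-a$. Suppose that $m$ positions $r<K$ satisfy $(u_r,u_{r+1})=(a,b)$ and $g(u^r)=b$. Then bracketing these pairs gives a pure witness of order $m$.*

*Proof.* Two occurrences of $ab$ cannot overlap. The effects of the swaps on the score add up, and each moves it toward $b$. So every nonempty set of these swaps yields the prediction $b$. The value of $f_a$ on the bracketed expression is therefore $1$. ∎

**Proof of Corollary 2.** Let $K$ be even, and put $\eta_j=w_{2j-1}-w_{2j}>0$. For $S\subseteq[K/2]$, consider the word whose $j$-th pair is $(+,-)$ if $j\in S$, and $(-,+)$ otherwise. Its score is $\sum_{j\in S}\eta_j-\sum_{j\notin S}\eta_j$.

Start from $S=[K/2]$, and delete elements for as long as some deletion keeps the prediction $+1$. This takes polynomially many evaluations. At the end, every pair in $S$ satisfies the condition of Lemma D.1. Since the score is positive,
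$$|S|>\frac{\sum_j\eta_j}{2\max_j\eta_j}.$$

For linear weights this bound is $K/4$. For the weights (1), put $\beta=1+2/d$. Up to a common factor,
$$\eta_j=(2j)^\beta-2(2j-1)^\beta+(2j-2)^\beta=\Theta(j^{\beta-2}),$$
so $|S|=\Omega(K^{\min(1,2/d)})$. In both cases some $K=m^{O(1)}$ gives $|S|\ge m$. Bracket $m$ of these pairs and apply Theorem 4. ∎

**Proof of Corollary 3.** If $w_1\ge\sum_{r=2}^\infty w_r$, the first neighbor strictly outweighs the other $K-1$ together.

Otherwise fix $B$ with $w_2+\dots+w_{B+1}>w_1$. For both kinds of weights, $w_{r+i}/w_r$ is nondecreasing in $r$. Hence
$$w_{r+1}+\dots+w_{r+B}>w_r\quad\text{for all }r.\tag{5}$$

Define $u_1=+1$ and $u_{r+1}=-g_r(u_1\cdots u_r)$. With $S_r=\sum_{i\le r}w_iu_i$, we have $u_{r+1}=+1$ exactly when $S_r\le0$, for all $r\ge0$. Call $r$ a *turn* if $u_r\ne u_{r+1}$. At a turn, exactly one of $S_{r-1}$ and $S_r$ is positive, so $|S_r|\le w_r$.

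Position $1$ is a turn. Every turn $r$ is followed by another within $B$ positions, because by (5), $B$ steps in the same direction would carry the sum strictly across zero. Turns alternate between $(+,-)$ and $(-,+)$. So the first $2mB$ positions contain at least $m$ turns of each kind.

Let $\eta=\min_{r\le2mB}(w_r-w_{r+1})$, and choose a turn $K>2mB$ with $w_K<\eta$. We can take $K=O(m)$ for geometric weights and $K=O(m^{1+1/\alpha})$ for power weights. Swapping at a turn $r\le2mB$ changes $S_K$ by at least $2\eta>|S_K|$. The change is downward for $(+,-)$ and upward for $(-,+)$. Whichever label $g_K$ predicts, $m$ of these turns therefore satisfy Lemma D.1, and Theorem 4 applies. ∎

### D.2 Checking: Proof of Theorem 5

A world with a different prediction certifies a negative answer, so Q1 is in coNP. For $d=1$, the weights (1) are proportional to
$$w_r=K^2-\tfrac13-r(r-1).$$
These numbers lie in $(0,K^2)$ and sum to $2K^3/3$.

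We reduce from the NP-complete problem Exact Cover by 3-Sets [18]. An instance has $3h$ elements and triples $T_1,\dots,T_m$. We may assume that $m\ge h\ge1$ and that every element lies in some triple. We use labels $a,b,c$, set $K=N$, and arrange the candidates in the order
$$\text{slot }1,\ B_1,\ \text{slot }2,\ B_2,\ \dots,\ \text{slot }2m,\ B_{2m},\ \text{tail}.$$
The blocks $B_i$ and the tail consist of clean rows labeled $a$ or $b$.

**The Uncertain Rows.** Each element is a $c$-row, with a candidate in slot $2j-1$ for every triple $T_j$ that contains it. Another $3(m-h)$ rows of label $c$ have a candidate in every even slot. In a given world, let $x_i$ be the number of $c$-rows in slots $1,\dots,i$. Put $e_j=x_{2j}-3j$ with $e_0=0$, put $o_j=x_{2j-1}-3j$, and define
$$\Phi=\sum_{j=1}^m\big(40e_j^2-4o_j(o_j+3)\big).$$

We have $e_{j-1}-3\le o_j\le e_j$. By convexity and integrality, $o_j(o_j+3)\le4e_{j-1}^2+4e_j^2$. Hence $\Phi\ge8\sum_je_j^2$.

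If all $e_j$ vanish, slot $2j-1$ holds $o_j+3\in\{0,1,2,3\}$ rows. The $j$-th summand is then $0$ if this number is $0$ or $3$, and $8$ otherwise.

So every world has $\Phi=0$ or $\Phi\ge8$. A world with $\Phi=0$ gives an exact cover, formed by the triples whose slots hold three rows. Conversely, an exact cover gives such a world: send each element to its triple, and put three of the extra rows in slot $2j$ for each unused $T_j$.

**The Blocks.** Let $\epsilon_p=+1$ if the $p$-th clean row has label $b$, and $\epsilon_p=-1$ otherwise. Let $r_p$ be its rank. We will use equally many $a$-rows and $b$-rows. The weight of $a$ minus the weight of $b$, which we call the *margin*, is then $\sum_p\epsilon_pr_p(r_p-1)$. A row in $B_i$ has $r_p=p+x_i$ and contributes
$$\epsilon_p\big(x_i^2+(2p-1)x_i+p(p-1)\big).$$

Let $Z$ be even. Each even block is $b^{40}$ followed by a *balanced word*, with $Z$ copies of each of $a$ and $b$. Each odd block is $a^4$ followed by a balanced word. The coefficients of $x_i^2$ then agree with those of $\Phi$.

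In $\Phi$, the linear coefficients of $x_{2j}$ and $x_{2j-1}$ are $-240j$ and $24j-12$, both multiples of four. The leading run of a block contributes a multiple of four of size $O(mZ)$ to its linear coefficient. The balanced word contributes $2\sum_p\epsilon_pp$. As adjacent swaps turn $b^Za^Z$ into $a^Zb^Z$, this contribution passes through every multiple of four in $[-2Z^2,2Z^2]$. If $Z$ is a sufficiently large constant multiple of $m$, we can therefore match every linear coefficient of $\Phi$, in polynomial time.

**The Tail.** Start the tail with $a^{36m}$, which equalizes the numbers of $a$-rows and $b$-rows. Ranks in the tail are the same in all worlds. So the margin is $\Phi+\mu$, for an integer $\mu$ of polynomial magnitude that we can compute. Appending $baab$ adds $4$ to the margin, and appending $abba$ subtracts $4$, wherever they are placed. Append such words until $-4\le\mu\le-1$.

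The margin is now negative when $\Phi=0$, and positive otherwise. Since $K\ge80m$, the weight of $c$ is at most $3mK^2<2K^3/9$. This is less than a third of the total, so $c$ never wins. Therefore $a$ is certainly predicted if and only if there is no exact cover. ∎
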